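\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{(H)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\journal{arXiv}

\begin{document}

\begin{frontmatter}
\title{Minimal-time boundary feedback stabilization of 1D semilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study scalar 1D semilinear parabolic equations with smooth coefficients and a one-sided Lipschitz reaction term. The control is the Dirichlet value at one end, and its amplitude is bounded. We construct a stationary relay feedback that brings every bounded null controllable state to rest in the least possible time. The closed-loop solution is unique, and on bounded time intervals it is robust to sampling and to modal truncation. The proof rests on a comparison principle: a state lying between two states that can be steered to zero in time $T$ can itself be steered to zero in time $T$. The feedback is global, with a bounded settling time, for the Burgers equation. The same is true for the Allen--Cahn equation $\partial_t y=\partial_{xx}y+\kappa y-\lambda y^3$ on $(0,1)$ with any $\kappa,\lambda>0$, if the amplitude bound exceeds $\sqrt{\kappa/\lambda}$. We determine the worst-case minimal time for this equation as $\kappa\to\infty$, including the prefactor. Without an amplitude bound it is asymptotic to $\frac{\pi}{48\kappa}e^{\sqrt{\kappa/2}}$.
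\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Motivation}

Near an equilibrium, boundary feedback can make a 1D parabolic equation decay as fast as desired. Backstepping gives finite-time stabilization of linear heat equations by time-varying feedback \cite{CN}. For nonlinear equations, Xiao and Zhang \cite{XZ} obtained local stabilization at any exponential rate by modal decomposition, following the approach of \cite{CT}. A quantitative version in \cite{XXZ} gives local finite-time stabilization of an Allen--Cahn equation by a time-periodic feedback.

Large states are treated differently. For the Burgers equation, and for the Allen--Cahn equation with a stable zero state, the global results of \cite{XZ} leave the system uncontrolled until dissipation has made it small. The feedback is switched on at a time that depends on the initial state and on the rate. Some delay is unavoidable, because neither equation is globally null controllable in small time (see \cite{FG,GI} and \cite{FZ,FI}). Constraints also cause positive minimal times, which have been studied for the heat equation in \cite{LTZ} and for bistable equations in \cite{PTZ}. For large states, then, the speed of stabilization is measured by a time. Two questions follow. Can one feedback law achieve the shortest time for every initial state? How long is that time when the zero state is strongly unstable?

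The first question is the synthesis problem of time-optimal control. For finite-dimensional linear systems with real spectrum, it is solved by a relay on a switching surface \cite{PBGM}. For parabolic equations, the main structural result is the bang-bang property; see \cite{MS,MRT} for linear boundary control, \cite{KW,PWZ} for nonlinear equations with internal control, and the monograph \cite{WWXZ}. In the linear case, convexity then gives uniqueness of the optimal control. Switching times have been analyzed for linear tracking problems \cite{Ch,TW}, and dynamic programming has been developed for controls acting on the whole state space \cite{Ba}. We know of no time-optimal boundary feedback with a well-posed closed loop, even for the linear heat equation.

This paper answers the first question for a class of 1D semilinear equations, and the second for the Allen--Cahn equation.

\subsection{Main results}
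We work with the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_t y=\partial_x(a(x)\partial_x y)+g(y)\partial_x y+f(x,y)&\text{in }\R^+\times(0,1),\\[1mm]
y(t,0)=u(t),\quad y(t,1)=0&\text{for }t\in\R^+,\\[1mm]
y(0,x)=y_0(x)&\text{for }x\in(0,1),
\end{array}\right.
\end{equation}
under the following standing assumption.
\begin{assumption}
The functions $a:[0,1]\to(0,\infty)$, $g:\R\to\R$ and $f:[0,1]\times\R\to\R$ are smooth, $f(x,0)=0$, and $\partial_y f\le q$ for some constant $q\ge0$.
\end{assumption}

Fix $M>0$. The admissible controls form the set $\cU=\{u\in L^\infty(\R^+):|u|\le M\}$. The state space is $X=L^\infty(0,1)$, endowed with the $L^2$ distance. We write $y(t;y_0,u)$ for the solution of \eqref{sys} and define
\[
\cT(y_0)=\inf\{T\ge0:\ y(T;y_0,u)=0\text{ for some }u\in\cU\},\qquad \cN=\{y_0\in X:\cT(y_0)<\infty\}.
\]
The set $\cN$ is an open neighborhood of $0$ (Lemma \ref{local}). Hence it contains every state that an admissible control can drive to zero asymptotically. Let $\Sign s=\{s/|s|\}$ for $s\ne0$ and $\Sign0=[-1,1]$.

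\begin{theorem}\label{main}
Assume (H) and let $M>0$. There is a Lipschitz function $\sigma:L^2(0,1)\to\R$ such that the feedback
\begin{equation}\label{relay}
u(t)\in M\Sign\sigma(y(t))\quad\text{for a.e. }t>0
\end{equation}
has the following properties for every $y_0\in\cN$.
\begin{enumerate}
\item[(i)] The closed-loop system \eqref{sys}, \eqref{relay} has exactly one solution $(y,u)$, and
\[
y(t)=0,\quad\forall t\ge\cT(y_0).
\]
Moreover, $\sup_{t\ge0}\|y(t)\|_{L^2}\to0$ as $\|y_0\|_{L^2}\to0$.
\item[(ii)] If $y_0\ne0$, then on $(0,\cT(y_0))$ the control alternates between $M$ and $-M$ at times $0<t_1<t_2<\cdots$ that converge to $\cT(y_0)$. One has $\sigma(y(t))=0$ for all $t\ge t_1$.
\item[(iii)] Let $y_j=y(\cdot;y_0,u_j)$, where $u_j\in\cU$, $u_j(t)\in M\Sign\big(\sigma(y_j(t))+e_j(t)\big)$ a.e., and $e_j\to0$ a.e. Then $y_j\to y$ in $C([0,T];L^2(0,1))$ for every $T>0$.
\end{enumerate}
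The switching set $\{y\in\cN:\sigma(y)=0\}$ meets each line parallel to $\sin\pi x$ at most once.
\end{theorem}

The role that convexity plays for linear equations is taken here by the next result.

\begin{theorem}\label{comp}
Assume (H) and let $M>0$. If $\underline y_0\le y_0\le\overline y_0$ are states in $X$, then
\[
\cT(y_0)\le\max\{\cT(\underline y_0),\cT(\overline y_0)\}.
\]
\end{theorem}

The last result concerns the Allen--Cahn equation
\begin{equation}\label{AC}
\partial_t y=\partial_{xx}y+\kappa y-\lambda y^3,\qquad y(t,0)=u(t),\quad y(t,1)=0,
\end{equation}
where $\kappa,\lambda>0$. For $1<\mu<\infty$, take $M=\mu\sqrt{\kappa/\lambda}$ and set $T_\mu(\kappa)=\sup_{y_0\in X}\cT(y_0)$. Define $T_\infty(\kappa)$ in the same way, with all $u\in L^\infty(\R^+)$ allowed. By scaling, these times do not depend on $\lambda$.

\begin{theorem}\label{ACth}
Fix $\mu\in(1,\infty)$. For every $\kappa>0$ one has $T_\mu(\kappa)<\infty$, so the feedback \eqref{relay} brings all bounded initial states of \eqref{AC} to rest by the time $T_\mu(\kappa)$. As $\kappa\to\infty$,
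\[
T_\mu(\kappa)=(1+o(1))\,\frac{\pi}{48\kappa}\sqrt{\frac{\mu+1}{\mu-1}}\;e^{\sqrt{\kappa/2}},
\qquad
T_\infty(\kappa)=(1+o(1))\,\frac{\pi}{48\kappa}\,e^{\sqrt{\kappa/2}}.
\]
\end{theorem}

We add three comments.

\begin{remark}
The minimal time determines the best constant in rapid stabilization. For $y_0\in\cN\setminus\{0\}$,
\[
\lim_{\delta\to\infty}\frac1\delta\log\Big(\inf_{u\in\cU}\sup_{t\ge0}e^{\delta t}\|y(t;y_0,u)\|_{L^2}\Big)=\cT(y_0).
\]
Indeed, \eqref{relay} gives $\|y(t)\|_{L^2}\le C(y_0)e^{-\delta(t-\cT(y_0))}$ for all $\delta>0$ at once. Conversely, $\inf_{u}\|y(t;y_0,u)\|_{L^2}>0$ for $t<\cT(y_0)$ by Lemma \ref{basic}(ii).
\end{remark}

\begin{remark}
The function $\sigma$ is defined in terms of $\cT$, and we give no closed formula for it. By (ii), the motion after the first switching is a sliding motion. By (iii), it is recovered in the limit by ordinary implementations. For example, let $P_j$ be the projection on the first $j$ sine modes, and take
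\[
u_j(t)=M\sgn\sigma\big(P_jy_j(k/j)\big)\quad\text{for }k/j\le t<(k+1)/j .
\]
The trajectories issued from $y_0$ form a compact subset of $C([0,T];L^2)$, so (iii) applies. In particular, $y_j(\cT(y_0))\to0$ in $L^2$.
\end{remark}

\begin{remark}
The modal controls of Section \ref{sec3} are nonlinear analogues of the extremal solutions of the Markov moment problem \cite{KN}. Sign changes are counted by the method of Sturm, in the form developed in \cite{An,Ma}. The exponential law for the motion of a layer, which underlies Theorem \ref{ACth}, comes from \cite{CP,FH}. What we add there is that reaching the unstable state $0$ exactly takes, to leading order, only the time needed to push one layer across the interval.
\end{remark}

Section \ref{sec2} collects the tools. Theorems \ref{main} and \ref{comp} are proved in Section \ref{sec3}. Section \ref{sec4} treats the Burgers equation and proves Theorem \ref{ACth}, using two estimates whose proofs are in the Appendix.

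\section{Preliminaries}\label{sec2}
\subsection{Notation}
We write $\|\cdot\|_p$ for the $L^p$ norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Let $\varphi_j(x)=\sqrt2\sin j\pi x$ and $E_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$, so that $P_n$ is the orthogonal projection on $E_n$. The relation $v\ll w$ means that $w-v\ge\eta\varphi_1$ for some $\eta>0$. The set $\cU_T$ consists of the controls in $\cU$ that vanish after time $T$. A control is \emph{bang-bang} on an interval if it takes only the values $\pm M$ there.

For a bounded function $v$ on an interval, the number of sign changes $S(v)$ is the least $k$ such that the interval splits into $k+1$ subintervals, on each of which $v\ge0$ a.e. or $v\le0$ a.e. It is infinite if there is no such $k$. For $\psi\in E_n$, the quotient $\psi/\varphi_1$ is a polynomial of degree less than $n$ in $\cos\pi x$. Thus $S(\psi)\le n-1$.

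We join an initial datum $w_0$ and a boundary datum $v$ into one function on $(-1,T)$:
\[
[w_0,v](s)=w_0(-s)\ \text{ for }s<0,\qquad [w_0,v](s)=v(s)\ \text{ for }s>0 .
\]

\subsection{Solutions and duality}
Let $G(y)=\int_0^yg$. A solution of \eqref{sys} is a function $y\in C([0,\infty);L^2)$, bounded on bounded time intervals, such that
\[
\langle y(T),p(T)\rangle-\langle y_0,p(0)\rangle=\int_0^T\!\!\int_0^1\big\{y\,(p_t+(ap_x)_x)-G(y)p_x+f(x,y)p\big\}+a(0)\int_0^Tu\,p_x(t,0)\,dt
\]
for all $T>0$ and $p\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$.

Given two solutions $y,\tilde y$, put
\[
\beta=\int_0^1g(\tilde y+s(y-\tilde y))\,ds,\qquad c=\int_0^1\partial_yf(x,\tilde y+s(y-\tilde y))\,ds .
\]
For a smooth $\psi$ that vanishes at $0$ and $1$, consider the adjoint problem
\begin{equation}\label{adj}
p_t+(ap_x)_x-\beta p_x+cp=0,\qquad p(t,0)=p(t,1)=0,\qquad p(T)=\psi .
\end{equation}
By the $L^r$ theory \cite[Chapter IV]{LSU}, $p$ and $p_x$ are continuous on $[0,T]\times[0,1]$. They converge uniformly when $\beta$ and $c$ converge boundedly and in measure. Subtracting the two weak formulations gives
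\begin{equation}\label{dual}
\langle y(T)-\tilde y(T),\psi\rangle=\langle y_0-\tilde y_0,p(0)\rangle+a(0)\int_0^T(u-\tilde u)\,p_x(t,0)\,dt .
\end{equation}

\begin{lemma}\label{basic}
For $y_0\in X$ and $u\in\cU$, the system \eqref{sys} has a unique solution, with the following properties.
\begin{enumerate}
\item[(i)] $|y(t)|\le e^{qt}\max\{M,\|y_0\|_\infty\}$. The solution is smooth in $(0,\infty)\times(0,1]$. It is smooth in $(s,t]\times[0,1]$ if $u$ is smooth on $(s,t]$.
\item[(ii)] If $y_0^j\to y_0$ in $L^\infty$ and $u_j\to u$ weakly-$*$ in $\cU$, then $y_j\to y$ in $C([0,T];L^2)$ for all $T$, and $y_j(t)\to y(t)$ in $C^1([\eta,1])$ for all $t,\eta>0$. One may take $\eta=0$ if all the $u_j$ equal the same constant on some interval $(s,t)$.
\item[(iii)] $\|y(t;y_0,u)-y(t;\tilde y_0,u)\|_1\le e^{qt}\|y_0-\tilde y_0\|_1$ and $\|(|y(t)|-Me^{qt})_+\|_2\le e^{qt}\|y_0\|_2$.
\item[(iv)] If $u=0$, then $\|y(t)\|_\infty\le Ce^{qt}t^{-1/2}\|y_0\|_1$, and $y(t)=0$ only if $y_0=0$.
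\item[(v)] If $\tilde y_0\le y_0$ and $\tilde u\le u$ on $(0,t)$, then $\tilde y(t)\le y(t)$. If in addition these data are not identical, and one of the two controls is constant on some interval $(s,t)$, then $\tilde y(t)\ll y(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard, and we recall the reasons. Uniqueness, the $L^1$ estimate and the first part of (v) follow from \eqref{dual} and the maximum principle for \eqref{adj}. Existence, (i) and (ii) follow by approximation with smooth data, using the maximum principle and the local estimates of \cite{LSU}. The convection term drops out when the equation is multiplied by $(\pm y-Me^{qt})_+$, or by $|y|^{r-2}y$ when $u=0$. This gives the second estimate in (iii) and, by Nash--Moser iteration, the estimate in (iv). The rest of (iv) is backward uniqueness for equations with bounded lower-order coefficients \cite{BT}.

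For the second part of (v), increase $s$ so that the data already differ before time $s$. Replace the other control by the same constant on $(s,t)$. This can only reduce $y-\tilde y$. For $\psi=\varphi_1$, the strong maximum principle and Hopf's lemma give $p(0)>0$ and $p_x(\cdot,0)>0$. Hence $y(s)\ne\tilde y(s)$ by \eqref{dual}. The same two principles, applied to $y-\tilde y$ on $(s,t]$, give the claim.
\end{proof}

By (ii), the infimum defining $\cT(y_0)$ is attained when $y_0\in\cN$. A control in $\cU_{\cT(y_0)}$ that attains it is called \emph{optimal}. Along an optimal trajectory, $\cT(y(t))=(\cT(y_0)-t)_+$.

\begin{lemma}\label{local}
(i) The function $\cT:X\to[0,\infty]$ is continuous.

(ii) Suppose that $a=1$, $g=0$, $M\ge1$ and $|f(x,y)|\le\Lambda|y|$ for $|y|\le1$. There is an absolute constant $C$ such that $\|y_0\|_\infty\le e^{-C(1+\Lambda)}$ implies $\cT(y_0)\le1$.
\end{lemma}
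\begin{proof}
We use the following linear result \cite{DFGZ,FZ}. Let $I$ be a bounded interval, $\omega\subset I$ a nonempty open set, and $B,c$ bounded functions. The Dirichlet problem for $y_t=y_{xx}+By_x+cy+v\mathbf 1_\omega$ has a null control in time $T$ with $\|v\|_\infty\le K\|y_0\|_2$. Here $K$ depends only on $I$, $\omega$, $T$ and bounds for $B$ and $c$. If $B=0$ and $T=1$, then $K\le e^{C(1+\|c\|_\infty)}$.

Change the space variable so that the leading coefficient in \eqref{sys} is $1$. Extend the interval to the left and place $\omega$ in the added part. Freeze $g(z)$ and $f(x,z)/z$ at a function $z$ with $|z|\le\min\{1,M\}$, and extend $y_0$ and the lower-order coefficients by zero. The controlled solution satisfies
\[
\|y\|_\infty\le e^{T\|c\|_\infty}(\|y_0\|_\infty+T\|v\|_\infty).
\]
For small $\|y_0\|_\infty$ this is at most $\min\{1,M\}$, and Kakutani's theorem gives a fixed point $y=z$, as in \cite{FZ}. Its trace at $x=0$ is an admissible null control. This proves (ii). Together with Lemma \ref{basic}(iv), it also shows that $\cT(y_0)\to0$ as $\|y_0\|_1\to0$.

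Now let $T,\eps>0$. By Lemma \ref{basic}(iii), there is $r=r(T,\eps)>0$ such that $\cT(y_0)\le T$ and $\|y_0-\tilde y_0\|_1\le r$ imply $\cT(\tilde y_0)\le T+\eps$. This gives both upper and lower semicontinuity.
\end{proof}

\subsection{Sign changes}
\begin{lemma}\label{sturm}
Let $T>0$ and $n\ge1$.
\begin{enumerate}
\item[(i)] If $p$ solves \eqref{adj} with $\psi\in E_n\setminus\{0\}$, then $p_x(\cdot,0)$ has at most $n-1$ zeros in $(0,T)$.
\item[(ii)] Let $y,\tilde y$ be solutions whose controls are not a.e. equal on $(0,T)$. If $P_ny(T)=P_n\tilde y(T)$, then $S([y_0-\tilde y_0,u-\tilde u])\ge n$ on $(-1,T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\psi\in E_n$, define $\Gamma\psi\in C([-1,T])$ by $\Gamma\psi(s)=p(0,-s)/|s|$ for $s<0$ and $\Gamma\psi(s)=p_x(s,0)$ for $s\ge0$. We first show that
\begin{equation}\label{weakcheb}
S(\Gamma\psi)\le S(\psi)\le n-1 .
\end{equation}
Suppose that $\Gamma\psi$ has strictly alternating signs at points $s_0<\dots<s_k$ of $(-1,T)\setminus\{0\}$. Then $p$ has these signs at $(0,-s_j)$ if $s_j<0$, and on a short segment $\{s_j\}\times(0,\eps)$ if $s_j>0$. By the maximum principle, every component of $\{p\ne0\}$ reaches $t=T$. So each of these $k+1$ boundary points is joined to $t=T$ by a path along which $p$ keeps its sign. Paths of opposite signs cannot cross. Hence $S(\psi)\ge k$, which proves \eqref{weakcheb}.

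(i) The function $\phi=p_x(\cdot,0)$ vanishes on no interval. Otherwise unique continuation from zero Cauchy data \cite{SS} would give $p(t)=0$ on that interval, and backward uniqueness \cite{BT} would give $\psi=0$.

Suppose that $\phi$ has zeros $0<t_1<\dots<t_n<T$. Choose $s_0<t_1<s_1<\dots<t_n<s_n$ in $(0,T)$ with $\phi(s_j)\ne0$. Recall that $\Gamma\varphi_1>0$ on $(0,T)$, and consider the two functions $\Gamma(\psi\pm\eps\varphi_1)$ for small $\eps>0$. If $\phi(s_{j-1})\phi(s_j)<0$, each of them changes sign in $(s_{j-1},s_j)$. Otherwise one of them changes sign twice there. Together they have at least $2n$ sign changes, which contradicts \eqref{weakcheb}.

(ii) By (i) and \eqref{weakcheb}, $\Gamma E_n$ is an $n$-dimensional space of continuous functions with at most $n-1$ sign changes. For any partition of $[-1,T]$ into $n$ intervals, such a space contains a nonzero element that is alternately $\ge0$ and $\le0$ on them \cite{JK}. By normalizing and passing to a limit, the same holds for fewer intervals. If the conclusion failed, we could therefore choose $\psi\in E_n\setminus\{0\}$ with $[y_0-\tilde y_0,u-\tilde u]\,\Gamma\psi\ge0$ a.e. The left side of \eqref{dual} would be zero, while the right side would be positive by (i).
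\end{proof}

We also use Angenent's theorem \cite{An} in the following form. Consider a nontrivial smooth solution of a linear homogeneous parabolic equation with smooth coefficients on a closed rectangle. Suppose that on each lateral side it vanishes either identically or nowhere. Then its zeros in $x$, including those at the endpoints, are simple except at isolated times.

\section{Proofs of Theorems \ref{main} and \ref{comp}}\label{sec3}
We first study controls that cancel finitely many modes, and deduce Theorem \ref{comp}. We then describe the optimal controls, design the feedback, and analyze the closed loop.

\subsection{Modal controls and the comparison principle}
We call $u$ an \emph{$n$-null control for $(y_0,T)$} if
\[
u\in\cU_T\quad\text{and}\quad P_n\,y(T+1;y_0,u)=0 .
\]
The extra unit of uncontrolled time will be useful in Section \ref{sec4}. If $u_n$ is $n$-null for $(y_0,T_n)$ and $T_n\to T$, then every weak-$*$ limit point $u$ of $(u_n)$ satisfies
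\begin{equation}\label{limit}
u\in\cU_T\quad\text{and}\quad y(T;y_0,u)=0,
\end{equation}
by Lemma \ref{basic}(ii) and (iv).

\begin{lemma}\label{open}
Let $T>0$ and let $u$ be $n$-null for $(y_0,T)$. Then either $u$ is bang-bang on $(0,T)$ with at most $n-1$ switchings, or $n$-null controls exist for all pairs close to $(y_0,T)$ in $L^\infty\times\R$.
\end{lemma}
\begin{proof}
Consider \eqref{adj} on $(0,T+1)$ with $\tilde y=y$. Define $L:L^\infty(0,T)\to E_n$ by
\[
\langle Lv,\psi\rangle=a(0)\int_0^Tv\,p_x(t,0)\,dt,\quad\forall\psi\in E_n .
\]
Suppose that $0$ is not an interior point of the convex set $L(\cU_T-u)$. Then some $\psi\ne0$ satisfies $\int_0^T(v-u)p_x(t,0)\,dt\le0$ for all $v\in\cU_T$. By Lemma \ref{sturm}(i), this forces $u=M\sgn p_x(\cdot,0)$ on $(0,T)$, and the first alternative holds.

Otherwise $L(\cU_T-u)$ contains a simplex around $0$. There are then a closed ball $D\subset E_n$ centered at $0$ and an affine map $v:D\to\cU_T$ with $L(v(\zeta)-u)=\zeta$. By \eqref{dual} and the continuous dependence of $p_x$ on the coefficients,
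\[
\Phi(\zeta):=P_n\,y\big(T+1;y_0,u+\eps(v(\zeta)-u)\big)=\eps\zeta+o(\eps)\quad\text{as }\eps\downarrow0,
\]
uniformly on $D$. Fix $\eps\in(0,1)$ such that $\langle\Phi(\zeta),\zeta\rangle>0$ on $\partial D$. By Lemma \ref{basic}(ii), this inequality persists when $(y_0,T)$ is replaced by a nearby pair $(\tilde y_0,\tilde T)$ and the controls are set to zero after $\tilde T$. Brouwer's theorem gives a zero of the perturbed map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
Let $T=\max\{\cT(\underline y_0),\cT(\overline y_0)\}$. We may assume $0<T<\infty$. Let $\underline u,\overline u\in\cU_T$ steer $\underline y_0,\overline y_0$ to zero at time $T$. Fix $n$, put $y_0^\theta=(1-\theta)\underline y_0+\theta y_0$, and let $\Theta$ be the set of $\theta\in[0,1]$ for which $(y_0^\theta,T)$ has an $n$-null control. This set contains $0$ and is closed by Lemma \ref{basic}(ii).

Let $\theta\in\Theta$, with $n$-null control $u$. Suppose that $u$ is bang-bang on $(0,T)$ with at most $n-1$ switchings. Any state produced by $u$ at time $T$ is continuous and equals $\pm M$ at $x=0$. So $u$ differs from both $\underline u$ and $\overline u$. The differences $u-\underline u$ and $u-\overline u$ are $\ge0$ where $u=M$ and $\le0$ where $u=-M$. Therefore
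\begin{align*}
S([y_0^\theta-\underline y_0,u-\underline u])&\le n-1\quad\text{if $u$ starts with $M$},\\
S([y_0^\theta-\overline y_0,u-\overline u])&\le n-1\quad\text{if $u$ starts with $-M$}.
\end{align*}
Both cases contradict Lemma \ref{sturm}(ii) at time $T+1$. By Lemma \ref{open}, $\Theta$ is open in $[0,1]$, and so $1\in\Theta$. Letting $n\to\infty$ and using \eqref{limit}, we obtain $\cT(y_0)\le T$.
\end{proof}

\subsection{Optimal controls}
Fix $y_0\in\cN\setminus\{0\}$ and write $T=\cT(y_0)$. Let $T_n\le T$ be the least time for which $y_0$ has an $n$-null control. Let $u_n$ be such a control and $y_n$ its trajectory. The sequence $T_n$ is nondecreasing, and $T_n\to T$ by \eqref{limit}.

\begin{lemma}\label{count}
If $T_n>0$, then $u_n$ is bang-bang on $(0,T_n)$ with at most $n-1$ switchings. Let $k_n(t)$ be the number of switchings in $(0,t)$. If $t\in(0,T_n)$ is not a switching time, then
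\begin{equation}\label{noloss}
S(y_n(t))\ge k_n(t)+1 .
\end{equation}
\end{lemma}
\begin{proof}
The first statement follows from Lemma \ref{open} and the minimality of $T_n$. For the second, apply Lemma \ref{sturm}(ii) to $y_n$ and the zero solution on $(t,T_n+1)$. Since $y_n(t,0)=u_n(t)\ne0$, the joined datum has no sign change at the junction. Hence $n\le S(y_n(t))+(n-1-k_n(t))$.
\end{proof}

\begin{lemma}\label{switch}
There is an optimal control that alternates between $M$ and $-M$ at times $0<t_1<t_2<\cdots$ converging to $T$.
\end{lemma}
\begin{proof}
Along a subsequence, $u_n$ converges weakly-$*$ to an optimal control $u$, with trajectory $y$. It suffices to prove that $k_n(b)$ is bounded along this subsequence for every $b\in(0,T)$. Indeed, $u$ is then bang-bang with finitely many switchings on each $(0,b)$. It cannot equal $M$ or $-M$ throughout an interval $(b,T)$, because $y(T)=0$.

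\noindent\textbf{Step 1.} We bound the nodal components that avoid the controlled end.

Let $R$ bound all trajectories from $y_0$ on $[0,T]$. Fix $\nu>0$ such that $a\nu^2-|a'+g(z)|\nu\ge1$ whenever $|z|\le R$. Let $t'\in(b,T)$, and let $z$ be a trajectory from $y_0$ with a smooth control. It solves the linear equation $z_t=az_{xx}+(a'+g(z))z_x+cz$ with $c=f(x,z)/z\le q$. The function
\[
Re^{q(t-b)}\,\frac{t'-t+e^{\nu}(1-e^{-\nu x})}{t'-b}
\]
is a nonnegative supersolution on $[b,t']\times[0,1]$, and it is at least $R$ at $t=b$. Let $O$ be a component of $\{z\ne0\}$ in this rectangle that does not meet $x=0$. The maximum principle in $O$ gives
\begin{equation}\label{barrier}
|z(t',x)|\le\frac{C_0\,x}{t'-b}\quad\text{for }(t',x)\in O,\qquad C_0=R\nu e^{qT+\nu}.
\end{equation}

\noindent\textbf{Step 2.} We choose a point where $y$ violates this bound.

There is $(t',\eta)\in(b,T)\times(0,1)$ such that
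\begin{equation}\label{big}
|y(t',\eta)|>\frac{C_0\,\eta}{t'-b}.
\end{equation}
Otherwise $y$ would satisfy the homogeneous Dirichlet condition at $x=0$ for $b<t<T$. Lemma \ref{basic}(iv) would then give $y(b)=0$, contrary to the minimality of $T$.

Apply Angenent's theorem on $[t'-\eps,t'+\eps]\times[\eta,1]$. After moving $t'$ slightly, we may assume that $y(t')$ has only simple zeros in $[\eta,1]$, and that $t'$ is not a switching time of any $u_n$. By Lemma \ref{basic}(ii), there is $K$ such that, for all large $n$, the function $y_n(t')$ has at most $K$ sign changes in $(\eta,1)$ and satisfies \eqref{big}.

\noindent\textbf{Step 3.} We count the sign changes in $(0,\eta)$.

Fix such an $n$ with $T_n>t'$. Suppose that $y_n(t')$ has strictly alternating signs at $0<x_0<\dots<x_m=\eta$. Multiply $u_n$ by a smooth cutoff that vanishes in small neighborhoods of its jumps. If these are small enough, the resulting trajectory $z$ has the same signs at the points $(t',x_j)$ and satisfies \eqref{big}.

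By the maximum principle, each component of $\{z\ne0\}$ in $[b,t']\times[0,1]$ meets $x=0$ or $t=b$. By \eqref{barrier}, the component of $(t',x_m)$ contains a point $(s_m,0)$. A path in this component from $(t',x_m)$ to $(s_m,0)$ separates $(t',x_{m-1})$ from the side $t=b$ and from $[b,s_m]\times\{0\}$. So the component of $(t',x_{m-1})$ contains a point $(s_{m-1},0)$ with $s_{m-1}>s_m$. Repeating this argument, we find at least $m$ switchings of $u_n$ in $(b,t')$. Therefore
\[
S(y_n(t'))\le K+k_n(t')-k_n(b).
\]
Comparison with \eqref{noloss} gives $k_n(b)<K$.
\end{proof}

The next lemma turns Theorem \ref{comp} into a strict gain of time.

\begin{lemma}\label{room}
Let $u$ be an optimal control of the form given in Lemma \ref{switch}, with trajectory $y$. Let $t\in(0,T)$ be different from the switching times. Suppose that some $z\in X$ satisfies $z\gg y(t)$ and $\cT(z)\le T-t$. Then $u=M$ on $(0,t)$. If instead $z\ll y(t)$ and $\cT(z)\le T-t$, then $u=-M$ on $(0,t)$.
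\end{lemma}
\begin{proof}
The two cases are symmetric, and we treat the first. Suppose that $u=-M$ on a compact interval $J\subset(0,t)$ of positive length. Let $y^s$ be the trajectory from $y_0$ with control $u+s\mathbf 1_J$. As $s\downarrow0$, the state $y^s(t)$ tends to $y(t)$ in $C^1([0,1])$, and both have the same boundary values. With Lemma \ref{basic}(v), this gives $y(t)\ll y^s(t)\ll z$ for some small $s>0$.

Near time $t$, the solution $y^s$ is smooth on $[0,1]$ and has constant boundary values. Hence
\[
y(t)\le y^s(t-\eps)\le z
\]
for some $\eps>0$. Theorem \ref{comp} gives $\cT(y^s(t-\eps))\le T-t$. Thus $\cT(y_0)\le T-\eps$, a contradiction.
\end{proof}

\begin{lemma}\label{unique}
The optimal control is unique.
\end{lemma}
\begin{proof}
Let $u$ be as in Lemma \ref{switch}, and let $\tilde u\ne u$ be optimal. Restarting at the last time up to which they agree, we may assume that they differ on every interval $(0,t)$. Suppose that $u$ starts with $M$, the other case being symmetric. For small $t$, Lemma \ref{basic}(v) gives $\tilde y(t)\ll y(t)$, and $\cT(\tilde y(t))=T-t$. Lemma \ref{room} then gives $u=-M$ on $(0,t)$, a contradiction.
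\end{proof}

\subsection{Control design}
For $y_0\in\cN\setminus\{0\}$, let $\cF(y_0)\in\{M,-M\}$ be the first value of the optimal control. By Lemma \ref{unique}, an optimal trajectory satisfies $u(t)=\cF(y(t))$ for a.e. $t<\cT(y_0)$. Define
\[
\cN_\pm=\{y\in\cN:\ \cT(y\pm s\varphi_1)<\cT(y)\text{ for some }s>0\},\qquad\Sigma=\cN\setminus(\cN_+\cup\cN_-).
\]
The sets $\cN_\pm$ are open in $X$ by Lemma \ref{local}(i), and $0\in\Sigma$.

\begin{lemma}\label{mono}
Let $y_0\in\cN\setminus\{0\}$ and $z_0\in\cN\setminus\{y_0\}$.
\begin{enumerate}
\item[(i)] If $\cF(y_0)=M$ and $z_0\le y_0$, or if $\cF(y_0)=-M$ and $z_0\ge y_0$, then $\cT(z_0)>\cT(y_0)$.
\item[(ii)] $\cF=\pm M$ on $\cN_\pm$. In particular, $\cN_+\cap\cN_-=\emptyset$.
\item[(iii)] If $\cF(y_0)=M$ and $z_0\ll y_0$, then $z_0\in\cN_+$. If $\cF(y_0)=-M$ and $z_0\gg y_0$, then $z_0\in\cN_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
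(i) Consider the first case, and suppose that $\cT(z_0)\le\cT(y_0)$. Let $y,z$ be the optimal trajectories. For small $t>0$ we have $z(t)\ll y(t)$ by Lemma \ref{basic}(v), and $\cT(z(t))\le\cT(y_0)-t$. Lemma \ref{room} gives $\cF(y_0)=-M$, a contradiction. The second case is symmetric.

(ii) This follows from (i) and the definition of $\cN_\pm$.

(iii) In the first case, choose $s>0$ with $z_s:=z_0+s\varphi_1\ll y_0$. Then $z_s\in\cN$ by Theorem \ref{comp}, and $\cT(z_s)>\cT(y_0)$ by (i). So $z_s\ne0$, and (i) rules out $\cF(z_s)=-M$. Hence $\cF(z_s)=M$, and (i) now gives $\cT(z_0)>\cT(z_s)$. This means that $z_0\in\cN_+$. The second case is symmetric.
\end{proof}

\noindent\textbf{Switching function.} With distances taken in $L^2(0,1)$, we set
\begin{equation}\label{sigma}
\sigma(y)=\dist(y,X\setminus\cN_+)-\dist(y,X\setminus\cN_-),\quad y\in L^2(0,1).
\end{equation}
This function is Lipschitz. It is positive on $\cN_+$, negative on $\cN_-$, and zero on $\Sigma$.

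\subsection{Well-posedness and stability}
\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1.} We prove existence and (ii).

By Lemma \ref{mono}(ii), the optimal pair $(y,u)$, which is zero after $T=\cT(y_0)$, satisfies \eqref{relay}. Its switching structure is given by Lemma \ref{switch}. Suppose that $t\in(0,T)$ is not a switching time and that $y(t)\in\cN_+\cup\cN_-$. By Lemma \ref{room}, $u$ is constant on $(0,t)$, so $t<t_1$. By continuity, $\sigma(y(t))=0$ for all $t\ge t_1$.

\noindent\textbf{Step 2.} We prove uniqueness up to time $T$.

Let $(\tilde y,\tilde u)$ be a closed-loop solution from $y_0\ne0$, and suppose that $\tilde u\ne u$ on $(0,T)$. After restarting, we may assume that the controls differ on every interval $(0,t)$. Suppose that $u$ starts with $M$. For all small $t>0$ we have $\cF(y(t))=M$, and $\tilde y(t)\ll y(t)$ by Lemma \ref{basic}(v). Also $\tilde y(t)\in\cN$, since $\cN$ is open. Lemma \ref{mono}(iii) gives $\tilde y(t)\in\cN_+$. Then \eqref{relay} forces $\tilde u=M=u$ a.e. near $0$, a contradiction. The other sign is symmetric.

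\noindent\textbf{Step 3.} We show that a closed-loop solution cannot leave $0$.

Otherwise there are $s_0<s_1$ with $\tilde y(s_0)=0$ and $\tilde y\ne0$ on $(s_0,s_1]$. By the continuity of $\cT$, some $s\in(s_0,s_1)$ satisfies $s+\cT(\tilde y(s))<s_1$. By Step 2, $\tilde y$ vanishes at time $s+\cT(\tilde y(s))$, a contradiction. So $\tilde y=0$ after $T$, and the weak formulation gives $\tilde u=0$ there.

\noindent\textbf{Step 4.} We prove stability and robustness.

If $\|y_0\|_2\to0$, then $T\to0$. By Lemma \ref{basic}(iii) and (v), for $t\le T$,
\[
\|y(t)\|_1\le e^{qt}\|y_0\|_1+\|y(t;0,M)\|_1+\|y(t;0,-M)\|_1
\]
and
\[
\|y(t)\|_2\le e^{qt}\|y_0\|_2+\big(Me^{qt}\|y(t)\|_1\big)^{1/2}.
\]
Both bounds tend to zero uniformly on $[0,T]$. This completes (i).

In (iii), every subsequence has a further subsequence along which $u_j\to\tilde u$ weakly-$*$ and $y_j\to\tilde y=y(\cdot;y_0,\tilde u)$ locally uniformly in $L^2$. On the set where $\pm\sigma(\tilde y(t))>0$, we have $u_j\to\pm M$ a.e. So $(\tilde y,\tilde u)$ satisfies \eqref{relay}, and $\tilde y=y$ by uniqueness.

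\noindent\textbf{Step 5.} We prove the statement on the switching set $\Sigma$.

Suppose that $z-s\varphi_1$ and $z+s\varphi_1$ both belong to $\Sigma$, with $s>0$. Then $z\in\cN$ by Theorem \ref{comp}. If $z\ne0$, Lemma \ref{mono}(iii) puts one of the two states in $\cN_+\cup\cN_-$. If $z=0$, then $-s\varphi_1\in\cN_+$ by definition. Both cases are impossible.
\end{proof}

\section{Application}\label{sec4}
We now show that $\cT$ is bounded on $X$ for the two model equations, so that the feedback \eqref{relay} is global.

\subsection{The Burgers equation}
Consider
\begin{equation}\label{burgers}
\partial_ty-\partial_{xx}y+y\partial_xy=0,\qquad y(t,0)=u(t),\quad y(t,1)=0 .
\end{equation}
Null controllability in a time independent of the initial state is known \cite{Co}. We obtain it in closed loop and in optimal time.

\begin{corollary}
For \eqref{burgers} and any $M>0$, one has $\sup_X\cT<\infty$. The feedback \eqref{relay} brings every $y_0\in L^\infty(0,1)$ to rest at the time $\cT(y_0)$.
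\end{corollary}
\begin{proof}
The assumption (H) holds. The functions $(x+1)/t$ and $(x-2)/t$ solve the differential equation. By comparison, $|y(t;y_0,0)|\le2/t$ for all $y_0\in X$. Lemma \ref{local}(i) then bounds $\cT$, and Theorem \ref{main} applies.
\end{proof}

\subsection{The Allen--Cahn equation}
Put $\ell=\sqrt{2\kappa}$. Multiplying the space variable by $\ell$, the time variable by $\ell^2$ and the state by $\sqrt{\lambda/\kappa}$, we rewrite \eqref{AC} as
\begin{equation}\label{ACr}
y_t=y_{xx}+f(y)\ \text{ on }(0,\ell),\quad f(y)=\tfrac12(y-y^3),\quad y(t,0)=u(t)\in[-\mu,\mu],\quad y(t,\ell)=0 .
\end{equation}
From now on all times refer to \eqref{ACr}, and the constants $C,c>0$ depend only on $\mu$. The bound $|y|\le\mu$ is preserved by every admissible control. A \emph{nodal interval} of $y(t)$ is a component of $\{x\in(0,\ell):y(t,x)\ne0\}$.

Let $v$ be the solution with initial state $-\mu$ and constant control $\mu$. It is nondecreasing in time, by comparison. Define
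\[
\tau_\ell=\inf\{t>0:\ v(t)\ge0\text{ on }(0,\ell)\},\qquad m=\frac{\mu-1}{\mu+1}.
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{short}
Let $\ell\ge1$ and $d>0$. Let $y$ solve \eqref{ACr} with $|y_0|\le\mu$ and with $u\equiv\mu$ or $u\equiv-\mu$. The set of times at which $y(t)$ changes sign and has a nodal interval of length at most $d$ has measure at most $C\ell^3e^d$.
\end{lemma}

Taking $d=\ell$ shows that $\tau_\ell<\infty$.

\begin{lemma}\label{flip}
As $\ell\to\infty$, one has $\tau_\ell=(1+o(1))\dfrac{\pi}{24\sqrt m}\,e^{\ell/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ACth}]
With zero control, every solution satisfies $|y(t)|\le(1-e^{-t})^{-1/2}$, because the right side solves $\dot y=f(y)$. Hence $|y|\le\mu$ after a time $C$. If $\ell<1$, then $\kappa<\pi^2$, so the uncontrolled solution then decays exponentially in $L^2$. In this case $T_\mu(\kappa)<\infty$ by Lemma \ref{local}(i). For $\ell\ge1$ we prove that
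\begin{equation}\label{sandwich}
\tau_\ell\le\ell^2\,T_\mu(\kappa)\le\tau_\ell+C\ell^6e^{\ell/3}.
\end{equation}
The lower bound is immediate, since every trajectory from $-\mu$ lies below $v$.

\noindent\textbf{Step 1.} We bound the time needed to cancel $n$ modes.

Let $y_0\in\cN\setminus\{0\}$ with $|y_0|\le\mu$, and take $T_n,u_n,y_n$ as in Lemma \ref{count}. Since $f$ is odd, we may assume that $u_n$ starts with $\mu$. Before the first switching, $y_n\ge v$, and $y_n(t)$ changes sign by \eqref{noloss}. This stage therefore lasts at most $\tau_\ell$. On each later interval where $u_n$ equals $\mu$ or $-\mu$, \eqref{noloss} gives $S(y_n(t))\ge2$. So $y_n(t)$ has a nodal interval of length at most $\ell/3$, and Lemma \ref{short} applies. There are at most $n-1$ such intervals. Hence
\begin{equation}\label{Tn}
T_n\le\tau_\ell+Cn\ell^3e^{\ell/3}.
\end{equation}

\noindent\textbf{Step 2.} We show that polynomially many modes suffice.

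After $T_n$, the control is zero for a time $\ell^2\ge1$. During this time the odd $2\ell$-periodic extension of $y_n$ solves the equation on $\R$ and is bounded by $\mu$. The operator $e^{(t-s)\partial_{xx}}$ maps bounded holomorphic functions on $\{|\operatorname{Im}x|<\sqrt s\}$ (bounded functions on $\R$ if $s=0$) to those on $\{|\operatorname{Im}x|<\sqrt t\}$. Its norm is at most $e^{1/4}$, as one sees by shifting the contour. Picard iteration over a short time then shows that $y_n(T_n+\ell^2)$ is holomorphic and bounded by $2\mu$ on $\{|\operatorname{Im}x|<c\}$.

Its $j$th sine coefficient is therefore at most $Ce^{-cj/\ell}$ in modulus, and the first $n$ coefficients vanish. Thus
\[
\|y_n(T_n+\ell^2)\|_\infty\le C\ell e^{-cn/\ell}.
\]
For a suitable $n\le C\ell^3$, Lemma \ref{local}(ii) with $\Lambda=\ell^2/2$ steers this state to zero in a further time $\ell^2$. With \eqref{Tn}, we get
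\begin{equation}\label{apriori}
\cT(y_0)\le\tau_\ell+C\ell^6e^{\ell/3}\quad\text{for all }y_0\in\cN\text{ with }|y_0|\le\mu .
\end{equation}

\noindent\textbf{Step 3.} We remove the assumption $y_0\in\cN$.

Let $|y_0|\le\mu$. The function $\theta\mapsto\cT(\theta y_0)$ is continuous from $[0,1]$ to $[0,\infty]$ and vanishes at $0$. Its finite values obey \eqref{apriori}. So it is finite everywhere, and \eqref{sandwich} follows. Lemma \ref{flip} and $\ell^2=2\kappa$ give the formula for $T_\mu(\kappa)$.

\noindent\textbf{Step 4.} We treat controls of arbitrary amplitude.

The upper bound follows from $T_\infty\le T_\mu$, by letting $\kappa\to\infty$ and then $\mu\to\infty$. For the lower bound, take $\mu=\coth\frac12$, so that $m=e^{-1}$, and start from $y_0=-\mu$. For any bounded control, comparison with the singular steady state $\coth(x/2)$ gives $y(t,1)\le\mu$. On $(1,\ell)$, the solution therefore lies below the function $v$ associated with an interval of length $\ell-1$. Hence
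\[
\ell^2\,T_\infty(\kappa)\ge\tau_{\ell-1}=(1+o(1))\frac{\pi}{24}\,e^{1/2}e^{(\ell-1)/2},
\]
which is the required bound.
\end{proof}

\section*{Appendix: Proofs of the two layer estimates}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first proof compares the energy with its dissipation, in the spirit of \cite{OR}. The second uses sub- and supersolutions of the type introduced in \cite{FM}.

\begin{proof}[I. Proof of Lemma \ref{short}]
We may assume $u\equiv\mu$. Put $W(y)=(1-y^2)^2/8$, so that $W'=-f$, and set
\[
\cE=\int_0^\ell\Big(\frac12y_x^2+W(y)\Big)dx,\qquad\cH=\frac12y_x^2-W(y),\qquad h=\max_x|\cH| .
\]
For $t\ge1$, local parabolic estimates give $|y_x|\le C$, so $\cE\le C\ell$. We also have $\dot\cE=-\|y_t\|_2^2$ and $\cH_x=y_xy_t$.

Fix $t\ge1$ at which $y(t)$ changes sign. Then $\cH\ge0$ at a point where $y=1$, and $\cH\le0$ at a minimum point. Hence
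\begin{equation}\label{A1}
h\le\|y_x\|_2\|y_t\|_2\le C\sqrt\ell\,\|y_t\|_2 .
\end{equation}
With $r=3\sqrt h$, the definition of $h$ gives
\begin{equation}\label{A2}
|y_x|\le\tfrac12|1-y^2|+r\ \text{ everywhere},\qquad \big||y|-1\big|\le r\ \text{ where }y_x=0 .
\end{equation}
In particular $h>0$, since $y$ crosses the level $1$. Let $e_0=\int_0^\mu\sqrt{2W}$, $e_1=\int_{-1}^1\sqrt{2W}$ and $\rho(s)=\dist(s,e_0+e_1\mathbb Z)$. If $y(t)$ has a nodal interval of length at most $d$, we claim that
\begin{equation}\label{A3}
h\ge ce^{-d}\qquad\text{and}\qquad\rho(\cE)\le C\ell h .
\end{equation}
Both inequalities are trivial unless $r<\min\{\frac12,\mu-1\}$, which we now assume.

On a nodal interval bounded by two zeros, $|y|$ rises from $0$ to at least $1-r$ and returns. By \eqref{A2}, its length is at least
\[
2\int_0^{1-r}\frac{ds}{1-s+r}\ge\log\frac1h-C .
\]
On the nodal interval adjacent to $x=0$, the function $y$ goes from $\mu$ to $0$. Its length is at least
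\[
\int_0^\mu\frac{ds}{\frac12|1-s^2|+r}\ge\log\frac1h-C .
\]
This proves the first inequality in \eqref{A3}.

For the second, note that $(|y_x|-\sqrt{2W})^2\le2|\cH|$. Thus
\[
\cE=\int_0^\ell|y_x|\sqrt{2W(y)}\,dx+O(\ell h).
\]
Where $||y|-1|\le r$, the integrand is $O(h)$. On each component of the remaining set, $y$ is strictly monotone by \eqref{A2}. On the first component it goes from $\mu$ to $1+r$, and on the last from $\pm(1-r)$ to $0$. On every other component it crosses $(-1+r,1-r)$, which contributes $e_1+O(h)$. There are at most $C\ell$ such crossings. This proves \eqref{A3}.

By \eqref{A1} and \eqref{A3}, at all the times $t\ge1$ in question,
\[
-\dot\cE\ge c\ell^{-1}\big(e^{-2d}+\ell^{-2}\rho(\cE)^2\big).
\]
Since $\cE$ is nonincreasing, the set in the lemma has measure at most
\[
1+C\ell\int_0^{C\ell}\frac{ds}{e^{-2d}+\ell^{-2}\rho(s)^2}\le C\ell^3e^d .\qedhere
\]
\end{proof}

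\begin{proof}[II. Proof of Lemma \ref{flip}]
\textbf{Step 1.} We build an approximate layer. Define
\[
Q(z)=-\tanh\frac z2,\qquad\alpha(x)=\frac{2me^{-x}}{1-me^{-x}},\qquad\gamma(x)=1+Q(\ell-x)=\frac{2}{1+e^{\ell-x}} .
\]
The functions $Q$, $1+\alpha$ and $\gamma-1$ solve $y''+f(y)=0$. Moreover $1+\alpha(0)=\mu$, $\gamma(\ell)=1$ and $-Q'=|Q'|=\frac12(1-Q^2)$. For a position $\xi\in(0,\ell)$, put
\[
z=x-\xi,\quad\eps_1=me^{-\xi},\quad\eps_2=e^{\xi-\ell},\quad\eps=\eps_1+\eps_2,\quad\theta(x)=e^{-x/2}+e^{(x-\ell)/2}.
\]
Unless another argument is shown, $Q$ is evaluated at $z$. Let $U_0=Q+\alpha+\gamma$. Expanding the cubic gives
\[
\partial_{xx}U_0+f(U_0)=\tfrac32\alpha(1-Q)(1+Q+\alpha)+\tfrac32\gamma(1+Q)(1-Q-\gamma)+O(\alpha\gamma).
\]
Since $1-Q=e^z(1+Q)$, we have
\[
\alpha(1-Q)=\frac{2\eps_1(1+Q)}{1-me^{-x}},\qquad\gamma(1+Q)=\frac{2\eps_2(1-Q)}{1+e^{x-\ell}} .
\]
Also $\alpha\gamma=O(e^{-\ell})=O(\eps^2)$. Therefore
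\[
\partial_{xx}U_0+f(U_0)=3\eps_1(1+Q)^2+3\eps_2(1-Q)^2+O(\eps\theta+\eps^2).
\]
The operator $\mathcal L=\partial_{zz}+f'(Q)$ satisfies $\mathcal L1=\frac12(1-3Q^2)$ and $\mathcal L(Q+zQ')=-Q$. So the bounded functions $V_\pm=6\big(1\pm(Q+zQ')\big)$ satisfy
\[
\mathcal LV_\pm+3(1\pm Q)^2=12|Q'| .
\]
Since $f'(U_0)=f'(Q)+O(\theta)$, the function $U=U_0+\eps_1V_++\eps_2V_-$ obeys
\begin{equation}\label{A4}
U_{xx}+f(U)=12\eps|Q'|+O(\eps\theta+\eps^2),\qquad U|_{x=0}=\mu+O(\eps),\qquad U|_{x=\ell}=O(\eps).
\end{equation}

\noindent\textbf{Step 2.} We absorb the errors. For $s\ge0$, let $\chi(s)=|Q'(s)|$ and
\[
\omega(s)=\chi(s)\Big(1+\int_0^s\chi(r)^{-2}\int_r^\infty\chi(\varrho)e^{-\varrho/2}\,d\varrho\,dr\Big).
\]
Then $0<\omega\le Ce^{-s/2}$ and $\omega''+f'(Q(s))\omega=-e^{-s/2}$. Put $\Psi(x)=e^{-x/2}+\omega(\ell-x)$. For its first term we use
\[
f'(U_0)\le-1+C(1-Q+\gamma),\qquad e^{-x/2}(1-Q+\gamma)\le C\sqrt\eps .
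\]
For its second term we use
\[
f'(U_0)=f'(Q(\ell-x))+O(1+Q+\alpha),\qquad e^{(x-\ell)/2}(1+Q+\alpha)\le C\sqrt\eps .
\]
Together with $f'(Q)=-1+3|Q'|$, these give
\begin{equation}\label{A5}
\Psi''+f'(U_0)\Psi\le-\tfrac34\theta+C\sqrt\eps,\qquad f'(U_0)=-1+3|Q'|+O(\theta).
\end{equation}
Fix $\eta\in(0,1)$ and define
\[
U^\pm=U\pm\eps(\eta+K\Psi),\qquad\text{where }\dot\xi=(12\pm3\eta)\eps .
\]
Then $\partial_tU^\pm=(12\pm3\eta)\eps|Q'|+O_K(\eps^2)$. By \eqref{A4} and \eqref{A5},
\[
\pm\big(\partial_tU^\pm-\partial_{xx}U^\pm-f(U^\pm)\big)\ge\eps\big(\eta+(\tfrac34K-C)\theta-C_K\sqrt\eps\,\big).
\]
Choose $K=K(\mu)$ large, and then $\xi_0=\xi_0(\eta,\mu)$ large. For large $\ell$ and $\xi_0\le\xi\le3\ell/4$, the function $U^+$ is a supersolution and $U^-$ is a subsolution of the problem solved by $v$, boundary conditions included. The time that $\xi$ takes to cross this range is
\begin{equation}\label{A6}
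T^\pm=\frac1{12\pm3\eta}\int_{\xi_0}^{3\ell/4}\frac{d\xi}{me^{-\xi}+e^{\xi-\ell}}=\frac{1+o(1)}{12\pm3\eta}\cdot\frac{\pi e^{\ell/2}}{2\sqrt m}.
\end{equation}

\noindent\textbf{Step 3.} We prove the lower bound.

At $\xi=\xi_0$ we have $U^+\ge-1-C\eps\ge-\mu=v(0)$. So $v\le U^+$ up to time $T^+$. Throughout this period $U^+<0$ at $x=7\ell/8$. Hence $\tau_\ell\ge T^+$.

\noindent\textbf{Step 4.} We prove the upper bound.

The energy of $v(1)$ is at most $C\ell$. So there is $t_0\in[1,1+\ell^3]$ with $\|v_t(t_0)\|_2\le C/\ell$. For large $\ell$, the state $v(t_0)$ changes sign by Step 3, and \eqref{A1} gives $h\le C\ell^{-1/2}$. Integrate the differential inequality in \eqref{A2} from $x=0$ and from $x=\ell$, and use $\min v(t_0)\ge-1-3\sqrt h$. For any fixed $R$, as $\ell\to\infty$, we obtain
\begin{equation}\label{A7}
v(t_0)\ge1+\alpha-o(1)\ \text{ on }[0,R],\qquad v(t_0)\ge\gamma-1-o(1)\ \text{ on }[0,\ell].
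\end{equation}

We compare this with $U^-$ at $\xi=\xi_0$. Here $\eps_1$ is fixed and $\eps_2\to0$. The terms $1+Q$, $\alpha$ and $V_+$ tend to $0$ as $x\to\infty$. So there is $R$, independent of $\ell$, such that
\[
U^-\le\gamma-1-\tfrac12\eta\eps_1\quad\text{on }[R,\ell]
\]
for large $\ell$. Next, $1-Q\ge\min\{1,\eps_1e^x\}$. If $K$ and $\xi_0$ were chosen large enough, it follows that $1-Q+K\eps_1e^{-x/2}\ge\eps_1\sup V_+$ for all $x\ge0$. Since $\gamma\to0$ on $[0,R]$, we get
\[
U^-\le1+\alpha-\tfrac12\eta\eps_1\quad\text{on }[0,R]
\]
for large $\ell$. By \eqref{A7}, $U^-$ at $\xi=\xi_0$ lies below $v(t_0)$.

At time $t_0+T^-$, comparison gives $v>0$ on $[0,2\ell/3]$. This remains true afterwards, since $v$ is nondecreasing. From then until $\tau_\ell$, the state $v(t)$ changes sign and has a nodal interval of length at most $\ell/3$. By Lemma \ref{short},
\[
\tau_\ell\le t_0+T^-+C\ell^3e^{\ell/3}.
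\]
We conclude from \eqref{A6} by letting $\ell\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
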